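\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bmu}{\bar{\mu}}

\title{Adapted shrinkage of Gauss--Markov paths:\\
a necessary and sufficient condition\\ for the Stein effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation in real time of a deterministic Cameron--Martin drift of $d$-dimensional Brownian motion, under the $L^2(\mu)$ risk given by an arbitrary measure $\mu$ on $(0,T]$ with $\int t\,\mu(dt)<\infty$. We prove that the observed path is admissible among adapted estimators if and only if the equation
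$$
y'(t)=\frac d2\,\frac{y(t)\,\mu([t,T])}{y(t)+t\,\mu([t,T])},\qquad y(0)=0,
$$
has no nonnegative solution other than zero. Its maximal solution gives the order of the best weighted gain. The criterion extends by time change to Gauss--Markov noises, and shows that a Stein effect can occur with a scalar Markov noise and without any use of future observations.
\end{abstract}

\section{Introduction}

Consider a Gaussian vector $X$ in $\R^d$ with identity covariance and unknown mean $m$. For a regular $g:\R^d\to\R^d$, Stein's identity \cite{stein81} reads
\begin{equation}\label{stein}
\E_m\big[|X+g(X)-m|^2\big]=d+\E_m\big[|g(X)|^2+2\,\mathrm{div}\,g(X)\big].
\end{equation}
The last expectation can be made negative for all $m$ if and only if $d\geq3$, cf.\ \cite{stein56}, \cite{js}.

When $X=(X_t)_{t\in[0,T]}$ is a Gaussian process with unknown drift $u$, estimators that dominate $X$ have been obtained by Berger and Wolpert \cite{bw} and by Privault and R\'eveillac \cite{pr08}, see also \cite{mpt}. These estimators anticipate, since they need the whole path in order to estimate $u_t$. In \cite{sure}, Privault and R\'eveillac extended \eqref{stein} to threshold rules, which are adapted once their parameters are fixed. They measure the risk in $L^2(\mu)$ for a general measure $\mu$. Their normalization $\mu(dt)=dt/\mathrm{Var}\,X_t$ has infinite mass in the Brownian case. They also recall that for independent increments $X$ is efficient among the \emph{unbiased} adapted estimators.

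This leaves open whether a biased adapted estimator can dominate $X$. In dimension $d\geq 3$ one can shrink at each time separately, as is done in \cite{eoo} for fractional Brownian motion. In the opposite direction, Gutmann \cite{gutmann} showed that no Stein effect arises from combining a sequence of independent problems when no decision may use later observations. For a scalar Markov noise one would therefore expect $X$ to be admissible.

In this paper we settle the question for Brownian noise in every dimension and for every risk measure under which $X$ has finite risk, the drift being deterministic and in the Cameron--Martin space. By Theorem~\ref{main}, $X$ is dominated by an adapted estimator exactly when uniqueness fails at $y(0)=0$ for the equation
\begin{equation}\label{ode}
y'(t)=\frac d2\,\frac{y(t)\,\bmu(t)}{y(t)+t\,\bmu(t)},
\qquad \bmu(t):=\mu([t,T]).
\end{equation}
For $\mu=\delta_T$ the maximal solution started at $0$ is $(d-2)^+t/2$, which is Stein's theorem. In dimension $d=1$ we find for example that a dominating adapted estimator exists
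\begin{itemize}
\item for Brownian noise and $\mu(dt)=t^{-\beta}dt$, $\beta<2$, if and only if $\beta>3/2$;
\item for the noise $t^{-b}\int_0^ts^b\,dW_s$, $b>-1/2$, and Lebesgue measure on $(0,1]$, if and only if $b>3/2$;
\item for the Ornstein--Uhlenbeck noise on $(-\infty,0]$ with covariance $e^{-a|t-s|}$ and $\mu(dt)=e^{\kappa t}dt$, $a,\kappa>0$, if and only if $\kappa<a$.
\end{itemize}
The effect is due to the absence of a first observation. Shrinkage at a given time causes a loss for some drifts, this loss is covered by a smaller and wider gain made earlier, and so on indefinitely. Equation \eqref{ode} decides whether such a sequence of gains can start from nothing.

Admissibility is classically related to recurrence, cf.\ Brown \cite{brown} and Eaton \cite{eaton}. For regular $\mu$ our criterion does reduce to a recurrence test. For lacunary $\mu$ it does not, and a series of Brjuno type appears instead (Proposition~\ref{brjuno}). That admissibility may depend on the weights of an infinite-dimensional loss was observed by Mandelbaum and Shepp \cite{ms}, for unrestricted estimators. Our proofs use the duality between admissibility and Bayes risks due to Blyth \cite{blyth} and Stein \cite{stein55}. The main steps are a bound on the growth of a Hellinger affinity along the filtration, and a construction of priors under which the drift changes slope at random times. Random drifts and non-Markov noises are not considered.

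Section~\ref{s2} sets up the model and states the theorem. Its two halves are proved in Sections~\ref{s3} and \ref{s4}. The dominating estimator of Section~\ref{s3} comes from a compactness argument, so in Section~\ref{s5} we give an explicit threshold rule for power weights. Section~\ref{s6} contains integral tests, Gauss--Markov noises and lacunary measures. Elementary facts are collected in Section~\ref{s7}.

\section{Adapted drift estimation}\label{s2}

Let $X$ be the canonical process on $C([0,T],\R^d)$, with filtration $(\F_t)_{t\in[0,T]}$. Let $H$ be the Cameron--Martin space of the functions $u_t=\int_0^t\dot u_s\,ds$ such that $\|u\|_H^2=\int_0^T|\dot u_s|^2ds<\infty$. Under $\P_u$ the process
$$
X^u_t:=X_t-u_t,\qquad t\in[0,T],
$$
is a standard Brownian motion. The risk measure $\mu$ is a nonzero Borel measure on $(0,T]$, possibly infinite, such that the risk of $X$ is finite:
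$$
\mathrm{R}_\mu:=d\int t\,\mu(dt)=d\int_0^T\bmu(t)\,dt<\infty .
$$

\begin{definition}
An adapted estimator is a process $X+\xi$ with $\xi$ progressively measurable. Its gain at $u$ is
$$
G_\xi(u):=\mathrm{R}_\mu-\E_u\left[\int|X_t+\xi_t-u_t|^2\mu(dt)\right].
$$
We say that $X$ is admissible if no adapted estimator satisfies $G_\xi\geq0$ on $H$ with strict inequality at some point.
\end{definition}

The size of the Stein effect will be measured by the weighted gain
$$
\mathcal{G}(\mu):=\sup_\xi\,\inf_{u\in H}\,e^{\|u\|_H^2/4}\,G_\xi(u),
$$
where the supremum is over adapted estimators.

By a solution of \eqref{ode} we mean a nonnegative absolutely continuous function on $[0,T]$ that satisfies it almost everywhere, with $0/0=0$. By Lemma~\ref{odelemma}, solutions are determined by their value at $T$, and there is a largest solution $y_*$ with $y_*(0)=0$. It is either identically zero or positive on $(0,T]$.

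In Sections~\ref{s2}--\ref{s4} the letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. We write $\varphi_v$ for the density of $\mathcal N(0,v\mathbf I_d)$.

\begin{theorem}\label{main}
For every $d\geq1$ and every risk measure $\mu$ with $\mathrm{R}_\mu<\infty$ we have
$$
c\,y_*(T)\leq\mathcal G(\mu)\leq C\,y_*(T),
$$
and $X$ is admissible if and only if $y_*\equiv0$. More precisely:
\begin{enumerate}
\item[(i)] If $y_*\not\equiv0$, there is an adapted estimator such that
$G_\xi(u)\geq c\,y_*(T)\,e^{-\|u\|_H^2/4}$ for all $u\in H$.
\item[(ii)] If $y_*\equiv0$, every adapted estimator with $G_\xi\geq0$ on $H$ satisfies $\xi=0$, $\P_0\otimes\mu$-a.e.
\end{enumerate}
\end{theorem}

\section{Inadmissibility}\label{s3}

In this section we prove (i), which contains the lower bound on $\mathcal G(\mu)$. We first bound from below the Bayes gain of a nonzero prior $\nu=\sum_u\nu_u\delta_u$ with finite support in $H$. Let $L^u_t$ be the density of $\P_u$ with respect to $\P_0$ on $\F_t$, and consider the $\P_0$-martingales
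$$
L_t=\sum_u\nu_uL^u_t,\qquad N_t=\sum_u\nu_uL^u_tX^u_t .
$$
Define the Hellinger affinity and the Fisher information
$$
A(t)=\E_0\big[\sqrt{L_t}\big],\qquad I(t)=\E_0\big[|N_t|^2/L_t\big].
$$
By Jensen's inequality $A$ is bounded and nonincreasing, $I$ is nondecreasing, and $I(t)\leq \nu(H)\,t\,d$. Expanding the square shows that the adapted Bayes rule $\xi^\nu=-N/L$ satisfies
\begin{equation}\label{bayes}
\sum_u\nu_u\,G_{\xi^\nu}(u)=\int I(t)\,\mu(dt).
\end{equation}
The next lemma says that when $I(t)$ is small, $s^{d/4}A(s)$ cannot drop quickly as $s$ decreases from $t$.

\begin{lemma}\label{hell}
For each $t\in(0,T]$ there is a locally absolutely continuous function $g$ on $(0,t]$ such that $0\leq g(s)\leq s^{d/4}A(s)$, $g(t)=t^{d/4}A(t)$, and
$$
\int_0^ts^{2-d/2}g'(s)^2\,ds\leq C\,I(t).
$$
\end{lemma}

\begin{proof}
For $0<s\leq t$ let
$$
M_s=\frac{\varphi_{1/s}(X_s/s)}{\varphi_{1/t}(X_t/t)},
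\qquad
g(s)=s^{d/4}\,\E_0\big[\sqrt{L_tM_s}\big].
$$
Since $1/\varphi_{1/t}(X_t/t)=\int_{\R^d} e^{\theta\cdot X_t-t|\theta|^2/2}d\theta$, Tonelli's theorem gives $\E_0[M_s\mid\F_s]=1$. The conditional Cauchy--Schwarz inequality yields $\E_0[\sqrt{L_tM_s}\mid\F_s]\leq\sqrt{L_s}$. Thus $g(s)\leq s^{d/4}A(s)$, with equality at $s=t$.

Write $X_r=rx+Y_r$, $r\leq t$, with $x=X_t/t$. Under $\P_0$ the variable $x$ has density $\varphi_{1/t}$ and is independent of the bridge $Y$. In the rest of the proof $\E$ denotes expectation over $Y$. Each $L^u_t$ is the product of $e^{x\cdot u_t}$ and of a function of $Y$. Hence $f(x,Y):=\sqrt{L_t\,\varphi_{1/t}(x)}$ satisfies $\nabla_xf=-fN_t/(2L_t)$. With $\hat f(z)=\int e^{iz\cdot x}f(x,Y)\,dx$, Plancherel's formula gives
\begin{equation}\label{planch}
\E\int|z|^2|\hat f(z)|^2dz=(2\pi)^d\,I(t)/4 .
\end{equation}
By time inversion, $B_v:=vY_{1/v}$, $v\geq1/t$, is a Brownian motion, and $vX_{1/v}=x+B_v$. As $\sqrt{\varphi_v}=(8\pi v)^{d/4}\varphi_{2v}$, the function $\tilde g(v):=g(1/v)$ is given by
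$$
\tilde g(v)=(8\pi)^{d/4}\,\E\int f(x,Y)\,\varphi_{2v}(x+B_v)\,dx
=\frac{(8\pi)^{d/4}}{(2\pi)^d}\,\E\int\hat f(z)\,k_v(z)\,dz,
$$
where $k_v(z)=\exp(iz\cdot B_v-v|z|^2)$. By It\^o's formula,
$$
dk_v(z)=i\,k_v(z)\,z\cdot dB_v-\tfrac32|z|^2k_v(z)\,dv .
$$
For a step function $\chi$ with compact support in $[1/t,\infty)$ we therefore have
\begin{align*}
\int\E\Big|\int\chi(v)\,dk_v(z)\Big|^2\frac{dz}{|z|^2}
&\leq2\iint\chi(v)^2e^{-2v|z|^2}dv\,dz
+\frac92\int|z|^2\Big(\int|\chi(v)|e^{-v|z|^2}dv\Big)^2dz\\
&\leq C\int\frac{\chi(v)^2}{v^{d/2}}\,dv
+C\iint\frac{|\chi(v)\chi(w)|}{(v+w)^{1+d/2}}\,dv\,dw\\
&\leq C\int\frac{\chi(v)^2}{v^{d/2}}\,dv .
\end{align*}
The last step uses $(v+w)^{d/2}\geq(vw)^{d/4}$ and Hilbert's inequality, i.e.\ the boundedness of the kernel $1/(v+w)$ on $L^2(\R_+)$. Together with \eqref{planch} this gives
$$
\Big|\int\chi\,d\tilde g\Big|^2\leq C\,I(t)\int\chi(v)^2v^{-d/2}dv .
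$$
By the Riesz representation theorem, $\tilde g$ is locally absolutely continuous and $\int_{1/t}^\infty v^{d/2}\tilde g'(v)^2dv\leq CI(t)$. It remains to substitute $s=1/v$.
\end{proof}

Equation \eqref{ode} arises when this estimate is combined with the monotonicity of $A$.

\begin{lemma}\label{block}
Let $y$ be a nonzero solution of \eqref{ode}. If $0<r<t\leq T$ and $\bmu\leq m$ on $(r,t)$, then
$$
y(t)A(t)^2-y(r)A(r)^2\leq C\,m\,I(t).
$$
\end{lemma}

\begin{proof}
With $g$ as in Lemma~\ref{hell}, put $a(s)=s^{-d/4}g(s)$ and $\bar a(s)=\max_{[s,t]}a$. The function $\bar a$ is positive, nonincreasing and locally absolutely continuous. Since $A$ is nonincreasing we have $\bar a\leq A$, with equality at $t$. Define $\zeta(s)\leq1$ by
$$
s\,\bar a'(s)=-\frac d4\,(1-\zeta(s))\,\bar a(s).
$$
For real numbers $y>0$, $\psi\geq0$ and $\zeta\leq1$ we have
$$
y\Big(\zeta-\frac y{y+\psi}\Big)\leq\psi\zeta^2 .
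$$
This is clear if $\zeta<0$. If $\zeta\in[0,1]$ it is equivalent to $(\psi\zeta)^2-\psi\zeta\,y(1-\zeta)+y^2(1-\zeta)\geq0$, which holds because $1-\zeta\geq(1-\zeta)^2$. Taking $\psi=s\bmu(s)$, we get from \eqref{ode}
$$
(y\bar a^2)'=\frac d{2s}\,\bar a^2\,y\Big(\zeta-\frac y{y+s\bmu}\Big)\leq\frac d2\,\bmu\,\bar a^2\zeta^2 .
$$
It is therefore enough to show that
\begin{equation}\label{energy}
\int_0^t\bar a^2\zeta^2\,ds\leq C\int_0^ts^{2-d/2}g'(s)^2\,ds .
\end{equation}
Almost everywhere on $\{\bar a=a\}$ we have $\bar a'=a'$, and so $\bar a^2\zeta^2=16d^{-2}s^{2-d/2}g'(s)^2$.

Let now $(s_1,s_0)$ be a component of the open set $\{\bar a>a\}$. On it $\bar a=a(s_0)$ and $\zeta=1$, so it contributes $(s_0-s_1)a(s_0)^2$ to the left side of \eqref{energy}. Its midpoint $s_2\geq s_0/2$ satisfies
$$
g(s_0)-g(s_2)\geq a(s_0)\big(s_0^{d/4}-s_2^{d/4}\big)\geq c\,a(s_0)\,s_0^{d/4-1}(s_0-s_2).
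$$
By the Cauchy--Schwarz inequality, $\int_{s_2}^{s_0}s^{2-d/2}g'(s)^2ds\geq c\,(s_0-s_1)a(s_0)^2$. Summing over the components proves \eqref{energy}.
\end{proof}

\begin{prop}\label{hardy}
For every nonzero finitely supported prior $\nu$ on $H$,
$$
\sum_u\nu_u\,G_{\xi^\nu}(u)\geq c\,y_*(T)\sum_u\nu_u\,e^{-\|u\|_H^2/4}.
$$
\end{prop}

\begin{proof}
By \eqref{bayes} we may assume $y_*\not\equiv0$. For $m>0$ let $\tau(m)=\sup\{t\in(0,T]:\bmu(t)\geq m\}$, with $\sup\emptyset=0$, and put $\tau_k=\tau(2^k)$, $k\in\mathbb Z$. For $t>0$ we have $\tau(m)\geq t$ if and only if $m\leq\bmu(t)$. As $I$ is nondecreasing and $I(0)=0$,
$$
\int I\,d\mu=\int_0^\infty I(\tau(m))\,dm\geq\sum_{k\in\mathbb Z}2^{k-1}I(\tau_k).
$$
On $(\tau_{k+1},\tau_k)$ we have $\bmu\leq2^{k+1}$. Apply Lemma~\ref{block} on each nonempty interval of this form, letting $r\downarrow0$ if $\tau_{k+1}=0$, and sum. Since $\tau_k\to0$ as $k\to\infty$, $y_*(0)=0$ and $A$ is bounded, we get for every $k$
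$$
y_*(\tau_k)A(T)^2\leq y_*(\tau_k)A(\tau_k)^2\leq C\int I\,d\mu .
$$
As $k\to-\infty$, $\tau_k$ tends to the top of the support of $\mu$, after which $y_*$ is constant. Hence $y_*(T)A(T)^2\leq C\int I\,d\mu$. Finally, Jensen's inequality for the Euclidean norm of the vector $(\sqrt{\nu_uL^u_T})_u$ and \eqref{moments} give
$$
A(T)^2\geq\sum_u\nu_u\,\E_0\big[\sqrt{L^u_T}\big]^2=\sum_u\nu_u\,e^{-\|u\|_H^2/4},
$$
and we conclude by \eqref{bayes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\,(i)]
Let $w(u)=c\,y_*(T)e^{-\|u\|_H^2/4}>0$, with $c$ as in Proposition~\ref{hardy}. Given a finite set $F\subset H$ containing $0$, consider the vectors of $\R^F$ that lie coordinatewise below $(G_\xi(u))_{u\in F}$ for some adapted estimator. They form a convex set, because $G_\xi(u)$ is concave in $\xi$. A linear form strictly separating $w|_F$ from the closure of this set would have nonnegative coefficients, contrary to Proposition~\ref{hardy}. Thus some adapted estimator satisfies $G_\xi\geq w/2$ on $F$.

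In the Hilbert space of progressively measurable elements of $L^2(\P_0\otimes\mu)$, let $K_u=\{\xi:G_\xi(u)\geq w(u)/2\}$. These sets are convex. They are closed by Fatou's lemma, since $\P_u$ is equivalent to $\P_0$. Moreover $G_\xi(0)\geq0$ implies $\|\xi\|^2_{L^2(\P_0\otimes\mu)}\leq4\mathrm R_\mu$. The sets $K_u\cap K_0$, $u\in H$, are therefore weakly compact and have the finite intersection property, so they have a common element.
\end{proof}

\section{Admissibility}\label{s4}

In this section we fix an adapted estimator with $G_\xi\geq0$ on $H$. For $u\in H$ and an interval $J\subset(0,T]$ let
$$
Q(u)=\E_u\Big[\int|\xi_t|^2\mu(dt)\Big],\qquad
\Phi_J(u)=-2\,\E_u\Big[\int_J\xi_t\cdot X^u_t\,\mu(dt)\Big],\qquad
\Phi=\Phi_{(0,T]} .
$$
These are bounded Borel functions on $H$. We have $\Phi=G_\xi+Q$, hence
\begin{equation}\label{QPhi}
0\leq Q\leq\Phi .
\end{equation}
Let $e_t(s)=s\wedge t$, so that $\|\theta e_t\|_H^2=t|\theta|^2$ for $\theta\in\R^d$. We use the commuting averaging operators
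$$
P^t_vF(u)=\int_{\R^d}F(u+\theta e_t)\,\varphi_v(\theta)\,d\theta,
\qquad P_v=P^T_v .
$$
Because $\xi$ is adapted, $\Phi_{(0,t]}(u)$ depends only on the restriction of $u$ to $[0,t]$, where $e_t=e_T$. For $v<w$ this gives $P^t_{w-v}P_v\Phi_{(0,t]}=P_w\Phi_{(0,t]}$, that is
\begin{equation}\label{cancel}
P^t_{w-v}P_v\Phi-P_w\Phi=P^t_{w-v}P_v\Phi_{(t,T]}-P_w\Phi_{(t,T]} .
\end{equation}
The times before $t$ thus cancel exactly, however much mass $\mu$ gives them.

\begin{lemma}\label{steps}
Let $0<v<w$ and $t\in(0,T]$. The following inequalities hold on $H$.
\begin{enumerate}
\item[(a)] $P_v\Phi\leq4d\int(s\wedge v^{-1})\,\mu(ds)$.
\item[(b)] For every $\delta>0$,
$$
P^t_{w-v}P_v\Phi\leq(1+\delta)P_w\Phi+4d(1+\delta^{-1})\int_{(t,T]}(s\wedge v^{-1})\,\mu(ds).
$$
\item[(c)] If $3/2\leq w/v\leq2$, $(w-v)t\leq1/2$ and $0\leq p\leq1/2$, then
$$
\big((1-p)\,\mathrm{Id}+pP^t_{w-v}\big)P_v\Phi\leq2^{d/2}e^{-p/6}P_w\Phi+Cp^2\,\bmu(t)/v .
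$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta$ have density $\varphi_v$, let $W$ be an independent Brownian motion, and put $X=u+\theta e_T+W$. The Gaussian vector $W_s-\theta/v$ is uncorrelated with $X_r$ for all $r\leq s$, hence independent of $\xi_s$. For $\mu$-a.e.\ $s$ we thus have the integration by parts formula
\begin{equation}\label{ibp}
\E[\xi_s\cdot W_s]=v^{-1}\,\E[\xi_s\cdot\theta].
\end{equation}
Applying the Cauchy--Schwarz inequality to its left side when $s\leq1/v$ and to its right side otherwise, and using \eqref{QPhi}, we get
\begin{equation}\label{flux}
|P_v\Phi_J|^2\leq4d\,P_v\Phi\int_J(s\wedge v^{-1})\,\mu(ds).
\end{equation}
The choice $J=(0,T]$ proves (a).

From now on $J=(t,T]$. Put $x=P^t_{w-v}P_v\Phi$, $x'=P_w\Phi$ and $D=4d\int_J(s\wedge v^{-1})\mu(ds)$. By \eqref{cancel}, \eqref{flux} and Jensen's inequality, $x-x'\leq\sqrt D(\sqrt x+\sqrt{x'})$. Hence $\sqrt x\leq\sqrt{x'}+\sqrt D$, which gives (b).

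For (c), let $\kappa=(v/w)^{d/2}\in[2^{-d/2},5/6]$ and
$$
\Delta(\theta):=\varphi_w(\theta)-\kappa\varphi_v(\theta)\geq\varphi_w(\theta)\big(1-e^{-|\theta|^2/(4w)}\big),
\qquad
q(u):=\int Q(u+\theta e_T)\,\Delta(\theta)\,d\theta .
$$
By \eqref{QPhi},
\begin{equation}\label{nojump}
P_v\Phi\leq\kappa^{-1}(P_w\Phi-q).
\end{equation}
Let $b(u)=\E_u[\int_J\xi_s\,\mu(ds)]$. We have $|b|^2\leq\bmu(t)Q$, and $|P^t_{w-v}b|^2\leq2^d\bmu(t)Q$ by \eqref{mix}. Formula \eqref{ibp} reads
$$
P_v\Phi_J(u)=-\frac2v\int\theta\cdot b(u+\theta e_T)\,\varphi_v(\theta)\,d\theta ,
$$
and similarly for $w$. Since $\varphi_v\leq2^{d/2}\varphi_w$, the right side of \eqref{cancel} is at most
$$
\frac{C\sqrt{\bmu(t)}}v\int|\theta|\sqrt{Q(u+\theta e_T)}\,\varphi_w(\theta)\,d\theta
\leq\frac{C\sqrt{\bmu(t)\,q(u)}}v\left(\int\frac{|\theta|^2\varphi_w(\theta)^2}{\Delta(\theta)}\,d\theta\right)^{1/2}.
$$
From $(1-e^{-r})^{-1}\leq1+1/r$, the last integral is at most $(d+4)w$. Therefore
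\begin{equation}\label{jump}
P^t_{w-v}P_v\Phi\leq P_w\Phi+C\sqrt{q\,\bmu(t)/v}.
\end{equation}
Add \eqref{nojump} and \eqref{jump} with weights $1-p$ and $p$. The coefficient of $P_w\Phi$ is $\kappa^{-1}(1-p(1-\kappa))\leq2^{d/2}e^{-p/6}$. The other terms sum to at most $Cp\sqrt{q\bmu(t)/v}-q/2\leq C^2p^2\bmu(t)/(2v)$.
\end{proof}

We now chain these inequalities, choosing the steps according to a solution of \eqref{ode}.

\begin{prop}\label{prior}
Let $y$ be a solution of \eqref{ode} with $y(0)>0$. There is a random element $h$ of $H$ such that
$$
\E\big[\|h\|_H^2\big]\leq251d\qquad\text{and}\qquad\E[\Phi(h)]\leq C\,y(T).
$$
\end{prop}

\begin{proof}
For $n\geq0$ let $t_n=2^{-n}T$, $y_n=y(t_n)$ and $\rho_n=t_n\bmu(t_n)/y_n$. Since $y(0)>0$ and $\bmu$ is integrable, $\sum_n\rho_n<\infty$. By monotonicity, $t\bmu(t)/y(t)\geq\rho_n/2$ on $[t_{n+1},t_n]$. Hence $\rho_{n+1}\geq\rho_n/2$ and, integrating $y'/y$,
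\begin{equation}\label{decay}
y_{n+1}\leq2^{-\frac d2\frac{\rho_n}{2+\rho_n}}\,y_n .
\end{equation}

\emph{Partition of the scales.} Call $n$ heavy if $\rho_n\geq48d$, and light otherwise. There are finitely many heavy indices, and each of them forms a block by itself. Cut each maximal run of light indices into blocks, closing a block as soon as its sum of $\rho_n$ reaches $1$, and attach the remainder of the run to the last closed block. A run that follows a heavy index starts with $\rho_n\geq24d$, so it contains a closed block. If the run starting at $0$ contains none, we keep it as one block, called exceptional.

We obtain consecutive blocks $\Lambda_0,\dots,\Lambda_k$, of which the last is light and infinite. Every light block satisfies
\begin{equation}\label{light}
1\leq\sum_{n\in\Lambda_j}\rho_n\leq50d,
\end{equation}
except that the lower bound may fail when $j=0$ and $\Lambda_0$ is exceptional.

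\emph{The prior.} Let $n_j=\min\Lambda_j$, let $s_j=2t_{n_{j+1}}$ for $j<k$, and let $s_k=0$. Put $p_j=24d/\rho_{n_j}\leq1/2$ if $\Lambda_j$ is heavy, and $p_j=1$ if it is light. With $\delta=1/500$ define
$$
\varepsilon_0=\tfrac14,\qquad\varepsilon_{j+1}=e^{-\delta p_j}\varepsilon_j,\qquad v_j=\varepsilon_j/t_{n_j}.
$$
For $j<k$ we have $v_{j+1}/v_j\geq3/2$ and $(v_{j+1}-v_j)s_j\leq2\varepsilon_{j+1}\leq1/2$. Let
$$
h=\theta e_T+\sum_{j<k}\iota_j\theta_je_{s_j},
$$
where all variables are independent, $\theta$ has density $\varphi_{v_0}$, $\theta_j$ has density $\varphi_{v_{j+1}-v_j}$, and $\iota_j$ is Bernoulli with parameter $p_j$. Since $\delta p_j\varepsilon_{j+1}\leq\varepsilon_j-\varepsilon_{j+1}$,
$$
\E\big[\|h\|_H^2\big]\leq d\Big(\frac14+2\sum_{j<k}p_j\varepsilon_{j+1}\Big)\leq d\Big(\frac14+\frac1{2\delta}\Big)\leq251d .
$$

\emph{The recursion.} Let $S_j=(1-p_j)\,\mathrm{Id}+p_jP^{s_j}_{v_{j+1}-v_j}$ and
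$$
r_j=\frac{\varepsilon_j}{y_{n_j}}\,\big(S_j\cdots S_{k-1}P_{v_j}\Phi\big)(0),\qquad0\leq j\leq k .
$$
Then $\E[\Phi(h)]=4r_0\,y(T)$, and we have to bound $r_0$. We apply Lemma~\ref{steps} to $S_jP_{v_j}\Phi$ and then apply the Markov operator $S_{j+1}\cdots S_{k-1}$, which commutes with $S_j$.

If $\Lambda_j=\{n\}$ is heavy, then $s_j=t_n$ and $v_{j+1}/v_j\leq2$. By \eqref{decay}, $2^{d/2}y_{n+1}/y_n\leq e^{d/\rho_n}=e^{p_j/24}$. Lemma~\ref{steps}(c) gives $r_j\leq e^{(\delta+1/24-1/6)p_j}r_{j+1}+Cp_j^2\rho_n$. As $p_j\rho_n=24d$, this implies
\begin{equation}\label{rec}
r_j\leq e^{-\delta p_j}r_{j+1}+Cp_j .
\end{equation}

If $\Lambda_j$ is light, then by \eqref{light}
$$
\varepsilon_j\int_{(s_j,T]}(s\wedge v_j^{-1})\,\mu(ds)
\leq\int_{(s_j,T]}(s\wedge t_{n_j})\,\mu(ds)
\leq2\sum_{n\in\Lambda_j}t_n\bmu(t_n)\leq100d\,y_{n_j}.
$$
Thus Lemma~\ref{steps}(a) gives $r_k\leq C$, and for $j<k$ Lemma~\ref{steps}(b) gives
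$$
r_j\leq e^{2\delta}\,\frac{y_{n_{j+1}}}{y_{n_j}}\,r_{j+1}+C .
$$
Unless the block is exceptional, \eqref{decay} and \eqref{light} show that $y_{n_{j+1}}/y_{n_j}\leq2^{-1/100}\leq e^{-3\delta}$, so \eqref{rec} holds again.

Since $1-e^{-\delta p}\geq\delta p/2$ for $p\in[0,1]$, backward induction in \eqref{rec} yields $r_j\leq2C/\delta$, except possibly for an exceptional block $\Lambda_0$ with $k\geq1$. In that case $r_0\leq e^{2\delta}r_1+C$. Hence $r_0$ is bounded by a constant depending only on $d$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{main}]
Assume that $\Phi(u)\geq\alpha e^{-\|u\|_H^2}$ on $H$ for some $\alpha\geq0$. Every solution with $y(T)>y_*(T)$ has $y(0)>0$, so Proposition~\ref{prior} and Jensen's inequality give $\alpha e^{-251d}\leq Cy(T)$. Letting $y(T)\downarrow y_*(T)$ we obtain $\alpha\leq Cy_*(T)$.

Since $\Phi\geq G_\xi$, this proves $\mathcal G(\mu)\leq Cy_*(T)$. Since $\Phi\geq Q$, inequality \eqref{shift} allows us to take $\alpha=\E_0[\|\xi\|_{L^2(\mu)}]^2$, which proves (ii).
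\end{proof}

\section{Firm threshold}\label{s5}

Here $d=1$, $T=1$ and $\mu(dt)=t^{-\beta}dt$ with $3/2<\beta<2$. We construct a dominating estimator by keeping its SURE risk, in the sense of \cite{sure}, almost surely below $\mathrm R_\mu$.

Since $\beta>3/2$ we can choose $K>3$ such that $K^{2\beta-2}\geq(K+1)^2/(K-2)$. Let
$$
\phi(x)=\mathrm{sign}(x)\,\min\Big(|x|,\frac{(K-|x|)^+}{K-1}\Big).
$$
Then $x-\phi(x)$ is the firm threshold function of \cite{gb}, which lies between the soft and hard thresholds used in \cite{sure}. Let $t_n=K^{-2n}$, and for $n\geq1$ put
$$
\omega_n=\mu((t_n,t_{n-1}]),\qquad U_n=X_{t_n}/t_n,\qquad\lambda_n=(K+1)^n,\qquad a_n=a(K-2)^{-n}.
$$
As $\omega_{n+1}=K^{2\beta-2}\omega_n$, we can fix $a>0$ so small that
\begin{equation}\label{small}
\frac{a_n\lambda_n^2}{\omega_n}+\frac2{K-1}\leq\frac2{K-2},\qquad n\geq1 .
\end{equation}
With $A_n=\{|U_{j+1}-U_j|\leq\lambda_j\text{ for all }j\geq n\}\in\F_{t_n}$, define
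$$
\xi_t=-\frac{a_n\lambda_n}{\omega_n}\,\phi\Big(\frac{U_n}{\lambda_n}\Big)\mathbf 1_{A_n},
\qquad t\in(t_n,t_{n-1}].
$$

\begin{prop}
This adapted estimator satisfies $G_\xi(u)\geq0$ for every deterministic continuous drift $u$, and $G_\xi(u)>0$ for every $u\in H$.
\end{prop}

\begin{proof}
Under $\P_u$, the variable $U_n$, the family $(U_{j+1}-U_j)_{j\geq n}$ and the increment $X^u_t-X^u_{t_n}$, $t\geq t_n$, are independent. Gaussian integration by parts in $U_n$ gives
$$
-G_\xi(u)=\sum_{n\geq1}\E_u\left[\Big(\frac{a_n^2\lambda_n^2}{\omega_n}\,\phi^2-2a_n\phi'\Big)\Big(\frac{U_n}{\lambda_n}\Big)\mathbf 1_{A_n}\right],
$$
where the $n$-th integrand is $O(a_n)$. Let $E_n=A_n\cap\{|U_n|\leq\lambda_n\}$. The integrand vanishes outside $A_n\cap\{|U_n|\leq K\lambda_n\}$, which is contained in $E_{n+1}$. By \eqref{small} it is almost surely at most $2a_{n+1}\mathbf 1_{E_{n+1}}-2a_n\mathbf 1_{E_n}$. The sum telescopes and $a_n\to0$, so
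$$
G_\xi(u)\geq2a_1\P_u(E_1).
$$
Under $\P_0$ the variables $U_1$ and $U_{j+1}-U_j$, $j\geq1$, are independent centered Gaussians, and $\sum_j\mathrm{Var}(U_{j+1}-U_j)/\lambda_j^2<\infty$. Hence $\P_0(E_1)>0$, and $\P_u(E_1)>0$ for $u\in H$.
\end{proof}

\section{Examples}\label{s6}

\subsubsection*{Regular risk measures}

Let $\Psi(t)=\int(s\wedge t)\,\mu(ds)=\int_0^t\bmu(s)\,ds$, so that $\Psi(t)\geq t\bmu(t)$.

\begin{prop}\label{test}
The estimator $X$ is inadmissible if
\begin{equation}\label{int1}
\int_{0+}\frac{t^{d/2-1}}{t\,\bmu(t)}\,dt<\infty,
\end{equation}
and it is admissible if
\begin{equation}\label{int2}
\int_{0+}\frac{t^{d/2-1}}{\Psi(t)}\,dt=\infty .
\end{equation}
In particular, if $\Psi(t)=O(t\bmu(t))$ as $t\to0$, then $X$ is inadmissible if and only if \eqref{int1} holds.
\end{prop}

\begin{proof}
A nonzero solution of \eqref{ode} satisfies
\begin{equation}\label{recip}
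\Big(\frac{t^{d/2}}{y(t)}\Big)'=\frac d2\,\frac{t^{d/2-1}}{y(t)+t\bmu(t)} .
\end{equation}
Under \eqref{int1}, fix $t_0$ with $\bmu(t_0)>0$. If $y(t_0)>0$ is small enough, then \eqref{recip} gives $t^{d/2}/y(t)\geq1$ on $(0,t_0]$, so $y(0)=0$. Conversely, if $y_*\not\equiv0$, the right side of \eqref{recip} for $y=y_*$ is integrable, because $t^{d/2}/y_*(t)$ is positive. Since $y_*'\leq(d/2)\bmu$ we have $y_*\leq(d/2)\Psi$, and \eqref{int2} fails.
\end{proof}

By the Chung--Fuchs criterion, \eqref{int2} is the recurrence of the random walk with steps $\mathcal N(0,(2/s)\mathbf I_d)$, where $s$ is drawn at each step from the law proportional to $s\,\mu(ds)$. It is thus a condition of the kind introduced in \cite{eaton}.

The last assertion of Proposition~\ref{test} applies to finite measures, for which $X$ is admissible if and only if $d\leq2$. It also applies to $\mu(dt)=t^{-\beta}dt$, $\beta<2$. For $d\leq2$ it then gives
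\begin{equation}\label{power}
X\text{ is admissible}\iff\beta\leq2-d/2 .
\end{equation}
The normalization $\beta=1$ of \cite{sure} is therefore exactly critical in the plane.

\subsubsection*{Gauss--Markov noise}

Let $\mathbb T$ be an interval containing its right endpoint, or the set of nonpositive integers. Consider the noise
\begin{equation}\label{gm}
Z_t=\sigma(t)\,W_{\tau(t)},\qquad t\in\mathbb T,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion, $\sigma$ is continuous and does not vanish, and $\tau$ is continuous, positive and strictly increasing. Every scalar centered Gauss--Markov process on $\mathbb T$ with a continuous non-vanishing covariance $\gamma$, and no two values perfectly correlated, has such a law. Indeed, with $t_+=\max\mathbb T$ one can take $\sigma(t)=\gamma(t,t)/\gamma(t,t_+)$ and $\tau(t)=\gamma(t,t_+)^2/\gamma(t,t)$.

\begin{prop}\label{markov}
Assume that $X=u+Z$, where $u$ ranges over the Cameron--Martin space of \eqref{gm}, and that $0<\int_{\mathbb T}\sigma^2\tau\,d\mu<\infty$. Then Theorem~\ref{main} holds for this model, equation \eqref{ode} being written for the image of $\sigma^2\mu$ under $\tau$.
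\end{prop}

\begin{proof}
After dividing by $\sigma$ and changing time, we have the Brownian model observed only on the set $S=\tau(\mathbb T)$, which carries the new risk measure. The drifts are the restrictions to $S$ of the elements of $H$. The norm of such a drift is the least norm of an extension, attained by the extension that is affine on the gaps of $S\cup\{0\}$.

An adapted estimator of this model is also one of the full model, with the same gain. This transfers (ii) and the upper bound. Conversely, fill the gaps by linear interpolation plus independent Brownian bridges, apply the estimator of (i), and average over the bridges. The result is adapted, and by Jensen's inequality the averaging does not decrease the gain. This transfers (i).
\end{proof}

Let $d\leq2$. The following three cases include the examples of the introduction.
\begin{itemize}
\item The Ornstein--Uhlenbeck noise $Z_t=e^{-at}W_{e^{2at}}$, $t\leq0$, with $\mu(dt)=e^{\kappa t}dt$ and $a,\kappa>0$, leads to $\beta=2-\kappa/(2a)$ in \eqref{power}. Hence $X$ is inadmissible if and only if $\kappa<ad$.
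\item The noise $Z_t=t^{-b}\int_0^ts^b\,dW_s$, $b>-1/2$, with Lebesgue measure on $(0,1]$, leads to $\beta=4b/(2b+1)$. For $d=1$, $X$ is inadmissible if and only if $b>3/2$.
\item For a stationary AR(1) noise with coefficient $0<|\varrho|<1$ and weights $q^n$ at the times $-n$, $0<q<1$, Proposition~\ref{test} shows that $X$ is inadmissible if and only if $q>|\varrho|^d$.
\end{itemize}

\subsubsection*{Lacunary risk measures}

We finally consider discrete measures under which the successive observations are almost independent.

\begin{prop}\label{brjuno}
Let $d=1$ and $\mu=\sum_{k\geq0}(w_k/t_k)\,\delta_{t_k}$, where $t_0=T$ and
$$
0<w_{k+1}\leq\frac{w_k}2,\qquad
0<\frac{t_{k+1}}{t_k}\leq\min\Big(\frac{w_{k+1}}{2w_k},\,e^{-2^k}\Big),\qquad k\geq0 .
$$
Then $X$ is inadmissible if and only if $\sum_k2^{-k}\log(1/w_k)<\infty$.
\end{prop}

\begin{proof}
By induction, $\psi_k:=t_k\bmu(t_k)$ lies in $[w_k,2w_k]$. Let $y$ be a nonzero solution and $y_k=y(t_k)$. On $(t_{k+1},t_k]$ the function $\bmu$ is constant, and by \eqref{ode} so is $(t\bmu+2y)/y^2$. With $b_k=2y_k^2/(\psi_k+2y_k)$ this gives $y_{k+1}^2=b_ky_{k+1}+b_k\psi_kt_{k+1}/(2t_k)$, hence
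\begin{equation}\label{quad}
b_k\leq y_{k+1}\leq b_k+y_k\sqrt{t_{k+1}/t_k}.
\end{equation}

Assume that $y(0)=0$. Then $y_k\leq\Psi(t_k)/2\leq3w_k/2$, so $y_{k+1}\geq y_k^2/(3w_k)$, that is
$$
2^{-k-1}\log\frac1{3w_k}\leq2^{-k}\log\frac1{y_k}-2^{-k-1}\log\frac1{y_{k+1}} .
$$
Since $y_k<1$ for large $k$, the series converges.

Conversely, if it converges, define $z_k$ by $\log(1/z_k)=\sum_{j\geq k}2^{k-j-1}\log(4/w_j)$. Then $z_{k+1}=4z_k^2/w_k$, $z_k\leq w_k/4$ and $\log(1/z_k)=o(2^k)$. Hence there is $k_0$ such that $\sqrt{t_{k+1}/t_k}\leq2z_k/w_k$ for $k\geq k_0$. By \eqref{quad}, the solution with $y_{k_0}=z_{k_0}$ satisfies $y_k\leq z_k$ for all $k\geq k_0$, so $y(0)=0$.
\end{proof}

For given $(w_k)$, both \eqref{int1} and \eqref{int2} fail as soon as $t_{k+1}\leq t_k^2$ and $\sum_k\sqrt{t_k}/w_{k+1}<\infty$. By Proposition~\ref{brjuno}, admissibility and inadmissibility both occur in this range. Neither integral test can therefore replace \eqref{ode}.

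\section{Appendix}\label{s7}

\subsubsection*{The differential equation}

\begin{lemma}\label{odelemma}
For every $t_0\in(0,T]$ and $y_0\geq0$, equation \eqref{ode} has a unique solution with $y(t_0)=y_0$. Solutions are nondecreasing, and distinct solutions do not meet in $(0,T]$. There is a largest solution $y_*$ with $y_*(0)=0$, and $y(0)>0$ whenever $y(T)>y_*(T)$.
\end{lemma}

\begin{proof}
The right side $F(t,y)$ of \eqref{ode} satisfies
$$
F(t,0)=0,\qquad0\leq F(t,y)\leq\frac d2\,\bmu(t),\qquad0\leq\partial_yF(t,y)\leq\frac d{2t}.
$$
Carath\'eodory's theorem gives existence and uniqueness on $(0,T]$. Solutions extend to $0$ because $\bmu$ is integrable. The distance between two solutions is nondecreasing in $t$, so $y(0)$ is a continuous nondecreasing function of $y(T)$. Since $y(0)\geq y(T)-\mathrm R_\mu/2$, its zero set is a compact interval $[0,y_*(T)]$.
\end{proof}

\subsubsection*{Shifts of the Wiener measure}

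For $u\in H$ the Cameron--Martin formula gives $L^u_t=\exp\big(\int_0^t\dot u_s\cdot dX_s-\frac12\int_0^t|\dot u_s|^2ds\big)$. Consequently
\begin{equation}\label{moments}
\E_0\big[(L^u_T)^r\big]=e^{r(r-1)\|u\|_H^2/2},\quad r\in\R,
\qquad\E_0\big[L^u_TL^{u'}_T\big]=e^{\langle u,u'\rangle_H}.
\end{equation}
For a random variable $F\geq0$, the Cauchy--Schwarz inequality and \eqref{moments} with $r=-1$ yield
\begin{equation}\label{shift}
\E_0[F]^2\leq e^{\|u\|_H^2}\,\E_u[F^2].
\end{equation}
If $vt\leq1/2$, the density of the mixture $\int\P_{u+\theta e_t}\,\varphi_v(\theta)\,d\theta$ with respect to $\P_u$ has second moment
$$
\iint e^{t\,\theta\cdot\theta'}\varphi_v(\theta)\varphi_v(\theta')\,d\theta\,d\theta'=(1-v^2t^2)^{-d/2}\leq2^d .
$$
Hence, for every random vector $F\in L^2(\P_u)$,
\begin{equation}\label{mix}
\Big|\int\E_{u+\theta e_t}[F]\,\varphi_v(\theta)\,d\theta\Big|^2\leq2^d\,\E_u\big[|F|^2\big].
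\end{equation}

\end{document}
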